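# A Short Proof of the Convergence Rate of Online HodgeRank

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online HodgeRank estimates global scores from a stream of paired comparisons. Xu, Xiong, Huang and Yao proved that its error after $t$ comparisons is $O(t^{-1/2}\log t\,\log(2/\delta))$ with probability at least $1-\delta$. They assume bounded i.i.d. comparisons on a connected graph, a zero initial score, and suitable step sizes of order $1/t$. Their proof decomposes the error through matrix products and invokes a Bernstein inequality for martingales in Hilbert space. We give a self-contained proof that uses one scalar identity twice and then applies Markov's inequality. It recovers their theorem with the same step sizes and the same constant, simultaneously for all $t$. At a fixed time, under the same assumptions, it also brings both logarithms under a square root.

**Index Terms**—HodgeRank, online algorithms, paired comparison, probabilistic upper bounds, random graphs, stochastic approximation.

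## I. INTRODUCTION

Crowdsourced studies of multimedia quality often ask raters which of two stimuli is better. HodgeRank [1], [2] turns the answers into global scores by solving a least squares problem on the comparison graph. When answers arrive one at a time, it is wasteful to solve this problem again after each of them. Xu, Xiong, Huang and Yao [3] therefore study a Robbins–Monro iteration [4] that changes only the two scores just compared.

Their main theorem [3, Theorem III-C] bounds the distance from the online score $s_t$, started at zero, to its target $s^*$. Suppose that the comparisons among $n$ items are independent and identically distributed (i.i.d.), with outcomes bounded by $\beta$. Let $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ be the eigenvalues of the expected graph Laplacian, and put $\alpha=2\vee\lambda_{n-1}$. The theorem provides step sizes $\gamma_t=a/(t+t_0)$, for example $a=1/\lambda_1>1$ and $t_0\ge\alpha/\lambda_1$, for which

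$$
\|s_t-s^*\|\le C\,\frac{\log(t+t_0)}{\sqrt{t+t_0}}\,\log\frac2\delta,
\qquad
C=\frac{\sqrt2\,\beta\left(\sqrt{\lambda_1}\,t_0+20\sqrt\alpha/3\right)}{\lambda_1^{3/2}},
\tag{1}
$$

with probability at least $1-\delta$. The proof in [3] treats each $t$ separately.

The difficulty is that the noise in an update grows with the current score, and no projection keeps that score bounded. We handle this by expanding $\|s_{k+1}-v\|^2$ for two choices of $v$. The choice $v=0$ bounds the scores and all the second-order terms, whatever the data. The choice $v=s^*$ telescopes and leaves a single scalar sum, whose negative drift pays for its own variance.

Under the assumptions above, this yields the following.

1. We obtain an elementary proof of (1), with the constant $C$, on one event that covers all $t$. It needs no matrix products, no vector-valued martingale, and no quoted concentration or maximal inequality.
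2. We obtain a sharper bound at a fixed time. For $n\ge3$, $a=1/\lambda_1$, $t_0=2/\lambda_1$ and each $t\ge1$, with probability at least $1-\delta$,
$$
\|s_t-s^*\|\le\frac{7\beta}{\lambda_1}\sqrt{\frac{\log(t+t_0)\,\log(2/\delta)}{t+t_0}}.
\tag{2}
$$

Section II discusses earlier proofs and the sources of our ingredients. Section III sets up the algorithm and states the results, Section IV treats two sampling designs, and Section V concludes. The proofs are in the Appendix.

## II. RELATED WORK

### A. HodgeRank and Its Online Version

HodgeRank is due to Jiang, Lim, Yao and Ye [1], and it was combined with random graph designs in [2]. The analysis of the online version in [3] follows Smale and Yao [5] and Yao [6]. It represents the iterate by products of random matrices, and splits the error into an initial part and a vector-valued martingale weighted by products of deterministic matrices. It then estimates the initial part, the iterates, the martingale increments and their conditional variances, and finishes with the Pinelis–Bernstein inequality. We know of no other proof of (1) with these step sizes and this constant.

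### B. Concentration of Stochastic Approximation

For strongly convex problems with bounded gradients, high-probability bounds are proved in [7], [8] through Freedman-type inequalities. Chen, Maguluri and Zubeldia [9] allow unbounded iterates. They start from a worst-case bound that may grow with time, and improve it by bootstrapping with exponential supermartingales and Ville's inequality. Their theorem takes $t_0$ sufficiently large, and its powers of logarithms depend on the noise level.

Three recent approaches adapt the algorithm to the analysis. The general time-uniform theorem of Pham, Rinaldo and Sarkar [10] uses step sizes that depend on $\delta$. Chandak's elementary argument [11] uses auxiliary iterates, an induction over good events and the Azuma–Hoeffding inequality, and its all-time bound needs $t_0$ to grow with $\log(1/\delta)$. Zhu, Heath and Mitra [12] obtain a simple proof by batching the updates. In (1), the step sizes do not depend on $\delta$, and every comparison triggers an update.

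### C. Sources of the Argument

Each of our ingredients has a precedent.

- Tracking the squared distance to an arbitrary comparison vector is the worst-case analysis of least mean squares by Cesa-Bianchi, Long and Warmuth [13]. Bounds on unprojected iterates by partial sums of step sizes appear in Ying and Zhou [14].
- Telescoping with the weights $1/\gamma_k$ comes from the logarithmic regret bound of Hazan, Agarwal and Kale [15].
- Kakade and Tewari [16] bound the variance of the resulting martingale by its drift. Our exponential estimate is the usual first step towards Freedman's inequality [17].

The closest methods are those of [9], which also exponentiates the squared error divided by the step size and a worst-case bound, and of Lei and Tang [18], who combine pathwise bounds with martingale concentration for mirror descent without bounded subgradients. Our contribution is the short route through these ideas for online HodgeRank. The inequality that bounds the scores also bounds the whole second-order term. What remains needs only one exponential moment, with no stopping, peeling or bootstrapping.

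## III. CONVERGENCE OF ONLINE HODGERANK

### A. HodgeRank on a Random Graph

There are $n\ge2$ items. At time $k=0,1,\dots$, a rater compares two distinct items $i_k,j_k$ and reports $Y_k$, where $|Y_k|\le\beta$ and $\beta>0$. As in [3], the triples $(i_k,j_k,Y_k)$ are i.i.d., and the pairs need not be equally likely. Norms are Euclidean and logarithms are natural. With $e_1,\dots,e_n$ the standard basis, put

$$
d_k=e_{i_k}-e_{j_k},\qquad \bar A=\mathbb E[d_kd_k^T],\qquad \bar b=\mathbb E[Y_kd_k].
$$

The matrix $\bar A$ is the expected Laplacian. We assume that the pairs of positive probability form a connected graph, which means $\lambda_1>0$. Since $\|d_k\|^2=2$, the trace of $\bar A$ is $2$. Hence $\alpha=2$ and $1/\lambda_1\ge(n-1)/2$.

The range of $\bar A$ is the space of zero-sum vectors, which contains $\bar b$. The target $s^*$ is the zero-sum solution of the normal equation $\bar As^*=\bar b$. If the outcomes are noisy, unbiased differences of true scores, then $s^*$ is the centered true score, but we do not need this assumption.

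The normal equation and the Cauchy–Schwarz inequality give

$$
\mathbb E\langle d_k,s^*\rangle^2=\mathbb E[Y_k\langle d_k,s^*\rangle]\le\beta\left(\mathbb E\langle d_k,s^*\rangle^2\right)^{1/2},
$$

and so

$$
\lambda_1\|s^*\|^2\le\mathbb E\langle d_k,s^*\rangle^2\le\beta^2.
\tag{3}
$$

### B. The Online Algorithm

In vector form, the algorithm [3, (14)] is

$$
s_{k+1}=s_k-\gamma_kr_kd_k,\qquad r_k=\langle d_k,s_k\rangle-Y_k.
\tag{4}
$$

We start from $s_0=0$, as the proof in [3] does, so every $s_k$ has zero sum. The step sizes are

$$
\gamma_k=\frac a{k+t_0},\qquad a\ge\frac1{\lambda_1},\qquad t_0\ge2\vee2a.
\tag{5}
$$

In particular, $a\ge1/2$ and $\gamma_k\le1/2$.

Write $\varepsilon_k=\|s_k-s^*\|$ for the error, and $u_k=\langle d_k,s_k-s^*\rangle$ for the error along the sampled edge. Let $\mathbb E_k$ denote expectation given the comparisons before time $k$, which determine $s_k$. Since $\mathbb E_k[u_k(r_k-u_k)]=\langle s_k-s^*,\bar As^*-\bar b\rangle=0$, we have

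$$
\mathbb E_k[u_kr_k]=\mathbb E_k[u_k^2]\ge\varepsilon_k^2/a.
\tag{6}
$$

### C. Convergence Rates

The first step involves no probability estimate.

*Lemma:* In the setting of Section III-A, run (4) from $s_0=0$ with step sizes (5). Fix $t\ge1$, and put $\tau=t+t_0$ and $B=8a\beta^2\log\tau$. For every realization of the data, $|u_k|,|r_k|\le\sqrt B$ for all $k<t$, and

$$
\frac{\tau-1}a\,\varepsilon_t^2\le(t_0-1)\beta^2+B+S_t,
\qquad
S_t=\sum_{k<t}\left(\frac{\varepsilon_k^2}a-2u_kr_k\right).
\tag{7}
$$

Only $S_t$ is random on the right-hand side. By (6), its $k$-th term has conditional mean at most $-\mathbb E_k[u_k^2]$, while its conditional variance is at most $4B\,\mathbb E_k[u_k^2]$. Balancing the two gives our main estimate.

*Theorem:* Under the assumptions of the Lemma, for each $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\|s_t-s^*\|^2\le\frac{a^2\beta^2}{t+t_0}\left[\frac{t_0}a+12\left(1+4\log\frac1\delta\right)\log(t+t_0)\right].
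\tag{8}
$$

When $t_0=2a$, the bracket is at most $48\log(2/\delta)\log(t+t_0)$, which gives (2). A union bound over $t$ gives the theorem of [3].

*Corollary (Theorem III-C of [3]):* In the setting of Section III-A, run (4) from $s_0=0$ with $\gamma_k=a/(k+t_0)$, $a=1/\lambda_1$ and any $t_0\ge\alpha/\lambda_1$. If $n=2$, take $t_0\ge5$. Then for each $\delta\in(0,1)$, with probability at least $1-\delta$, inequality (1) holds simultaneously for all $t\ge0$.

The clause for $n=2$ does not narrow the original statement. In that case $1/\lambda_1=1/2$, so the example $a=1/\lambda_1>1$ of [3] does not apply, and only the existence of step sizes is asserted there.

## IV. TWO SAMPLING DESIGNS

This section illustrates the Theorem and is not used in its proof.

### A. Erdős–Rényi Sampling

Let $n\ge3$ and let all pairs be equally likely. Then $\bar A$ acts on zero-sum vectors as multiplication by $2/(n-1)$, and we take $a=(n-1)/2$ and $t_0=n-1$. Integrating the tail bound (8) gives $\mathbb E\varepsilon_t^2\le a^2\beta^2(2+60\log\tau)/\tau$.

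This is sharp up to the logarithm. Let $Y_k=\pm\beta$ with equal probabilities, independently of the pair. Then $s^*=0$, $\mathbb E[u_kr_k]=\mathbb E\varepsilon_k^2/a$ and $\mathbb Er_k^2\ge\beta^2$. With $q=k+t_0\ge2$, taking expected squared norms in (4) gives

$$
\mathbb E\varepsilon_{k+1}^2\ge\left(1-\frac2q\right)\mathbb E\varepsilon_k^2+\frac{2a^2\beta^2}{q^2}.
$$

Multiplying by $q(q-1)$ and summing, we get $(\tau-1)(\tau-2)\,\mathbb E\varepsilon_t^2\ge ta^2\beta^2$. Thus $\mathbb E\varepsilon_t^2\ge a^2\beta^2/(2\tau)$ for $t\ge t_0$.

### B. Preferential Attachment Sampling

The analysis in [3] freezes the attachment weights, so that sampling is i.i.d. Our proof of (8) uses the law of the data only through (6) and the inequalities $\|s^*\|^2\le a\beta^2$ and $a\ge1/2$. It therefore allows the weights to change, provided that they stay bounded and the linear model is correct.

Precisely, suppose that $|Y_k|\le\beta$ and that, given the past and the current pair, $Y_k$ has mean $\langle d_k,s^*\rangle$ for a fixed zero-sum vector $s^*$. Draw $\{i,j\}$ with probability proportional to $\theta_i\theta_j$, where the weights $\theta_i\in[1,\kappa]$ may depend on the past in any way. Each pair has conditional probability at least $\kappa^{-2}/\binom n2$. With $a=\kappa^2(n-1)/2$, it follows that $\mathbb E_k\langle d_k,x\rangle^2\ge\|x\|^2/a$ for every zero-sum $x$. The assumption on the mean gives $\mathbb E_k[u_k(r_k-u_k)]=0$ and $|\langle d_k,s^*\rangle|\le\beta$. All three requirements follow, so (8) holds for this $a$ and any $t_0\ge2\vee2a$.

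## V. CONCLUSIONS

The convergence theorem for online HodgeRank follows from expanding a square, once around the origin and once around the target, and then estimating one scalar exponential moment. The argument keeps the original step sizes and constant, covers all times at once, and improves the bound at a fixed time. It does not remove the last factor $\sqrt{\log(t+t_0)}$ in (2), and, like [3], it needs a lower bound on $\lambda_1$ to set the step sizes.

## APPENDIX: PROOFS OF THE RESULTS IN SECTION III-C

*Proof of the Lemma:* Since $\|d_k\|^2=2$, the update (4) gives, for every vector $v$,

$$
\|s_{k+1}-v\|^2=\|s_k-v\|^2-2\gamma_kr_k\langle d_k,s_k-v\rangle+2\gamma_k^2r_k^2.
\tag{9}
$$

As $t_0\ge2$, we have $\log\tau>1$ and $\sum_{k<t}\gamma_k\le a\int_{t_0-1}^{\tau-1}dx/x\le a\log\tau$. Together with (3) and $a\ge1/\lambda_1\ge1/2$, this gives

$$
\beta^2\sum_{k<t}\gamma_k\le\frac B8,\qquad \|s^*\|^2\le a\beta^2\le\frac B8,\qquad \beta^2\le\frac B4.
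\tag{10}
$$

1) *The choice $v=0$.* Put $w_k=\langle d_k,s_k\rangle=r_k+Y_k$. Since $2\gamma_k\le1$,

$$
\|s_{k+1}\|^2-\|s_k\|^2\le\gamma_k(r_k^2-2r_kw_k)=\gamma_k(Y_k^2-w_k^2).
$$

Summing and using (10),

$$
\|s_m\|^2+\sum_{k<m}\gamma_kw_k^2\le\frac B8\qquad(m\le t).
$$

So for $k<t$, each of $w_k$, $\langle d_k,s^*\rangle$ and $Y_k$ has absolute value at most $\sqrt B/2$. Both $u_k$ and $r_k$ are differences of two of these numbers, whence $|u_k|,|r_k|\le\sqrt B$. Also,

$$
2\sum_{k<t}\gamma_kr_k^2\le4\sum_{k<t}\gamma_k(w_k^2+Y_k^2)\le B.
\tag{11}
$$

2) *The choice $v=s^*$.* Dividing (9) by $\gamma_k$ gives

$$
\frac{k+t_0}a\,\varepsilon_{k+1}^2-\frac{k+t_0-1}a\,\varepsilon_k^2
=\left(\frac{\varepsilon_k^2}a-2u_kr_k\right)+2\gamma_kr_k^2.
$$

Sum over $k<t$. With (11) and $\varepsilon_0^2=\|s^*\|^2\le a\beta^2$, this is (7). ∎

*Proof of the Theorem:* Apply the inequality $e^z\le1+z+z^2$, valid for $|z|\le1$, to $z=-u_kr_k/(2B)$, where $k<t$. By $r_k^2\le B$ and (6),

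$$
\mathbb E_k\exp\left(-\frac{u_kr_k}{2B}\right)
\le1-\frac{\mathbb E_k[u_k^2]}{2B}+\frac{\mathbb E_k[u_k^2]}{4B}
\le\exp\left(-\frac{\varepsilon_k^2}{4aB}\right).
$$

Conditioning successively on $k=t-1,\dots,0$ gives $\mathbb E\exp(S_t/(4B))\le1$. By Markov's inequality, $S_t\le4B\log(1/\delta)$ with probability at least $1-\delta$. Insert this into (7), and use $(t_0-1)/(\tau-1)\le t_0/\tau$ and $8/(\tau-1)\le12/\tau$, to obtain (8). ∎

*Proof of the Corollary:* The step sizes satisfy (5), because $\alpha=2$, and $a\ge1$ when $n\ge3$. Put $\ell=\log(2/\delta)$, so that $\ell^2\ge0.48+\log(1/\delta)$. Apply the Theorem at each $t\ge1$ with failure probability $\delta/(t(t+1))\ge\delta/\tau^2$. These probabilities sum to $\delta$. Hence, with probability at least $1-\delta$, for all $t\ge1$,

$$
\frac{\tau\,\varepsilon_t^2}{a^2\beta^2}
\le2t_0+\left(108+48\log\frac1\delta\right)\log^2\tau
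\le(5t_0+225)\,\ell^2\log^2\tau.
$$

Inequality (1) is the same bound with $5t_0+225$ replaced by

$$
K=\frac{C^2}{a^2\beta^2}=\left(\sqrt2\,t_0+\tfrac{40}3\sqrt a\right)^2.
$$

If $n\ge3$, then $a\ge1$, $t_0\ge2$ and $K\ge37t_0+177$. If $n=2$, then $a=1/2$, $t_0\ge5$ and $K\ge36t_0+88$. In both cases $K\ge5t_0+225$, as required. Finally, at $t=0$ the square of the right-hand side of (1) is at least $36(0.48)^2a^2\beta^2\ge a\beta^2\ge\varepsilon_0^2$. ∎
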